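# Approximating Optimal Quantiles in Polynomial Time in Markov Decision Processes with Arbitrary Rewards and Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time approximation scheme for the quantile criterion in infinite-horizon Markov decision processes. Rewards are written in binary and may have both signs, and the discount factor $\gamma$ is any rational in $(0,1]$. The scheme allows a relative tolerance $\delta$ on the tail probability and loses at most $\varepsilon$ in wealth. Its running time is polynomial in the input length, $\log(1/\varepsilon)$ and $1/\delta$. For $\gamma=1$ it loses no wealth.

## 1 Introduction

A Markov decision process (MDP) is normally solved by maximizing an expected sum of rewards. A service provider or an investor often wants something else: the largest wealth that can be secured with a prescribed probability. This wealth is a quantile, also known as a Value-at-Risk.

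Gilbert, Weng and Xu [2016, Proposition 1] showed that a binary search over wealth levels returns an $\varepsilon$-optimal policy for this criterion. Each step of their search is a backward induction over functions that may have exponentially many pieces. For an infinite horizon, they treat undiscounted rewards of a single sign and give no bound on the running time.

Other algorithms round the wealth or the risk level, but they still advance one time step or one unit of wealth at a time. Their cost grows with $1/(1-\gamma)$ or with the numerical value of the quantile, and both can be exponential in the input length. With undiscounted rewards of both signs, computing quantiles exactly would decide the Positivity problem for linear recurrences [Piribauer and Baier, 2024].

**Our contribution:** For a level $\tau\in(0,1)$, we compute a policy whose quantile at level $\tau+\delta\min(\tau,1-\tau)$ is at least the optimal $\tau$-quantile minus $\varepsilon$ (Theorem 1).

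- For discounted rewards, the time is polynomial in $1/\delta$ and in the *bit lengths* of the model, $\gamma$, $\tau$ and $\varepsilon$. Alternatively, $\delta$ may be exponentially small when $\varepsilon$ is an inverse-polynomial fraction of the wealth range.
- For undiscounted rewards, the first bound holds with $\varepsilon=0$. We assume nothing about signs, termination or ergodicity. Like Gilbert et al., we take a bound on the optimal quantile as input. Only its bit length matters.

To our knowledge, no polynomial-time algorithm was known in either case. In exchange, our wealth is numerical, our policies are randomized, and the level is relaxed. The last concession is necessary unless P = PSPACE.

Section 2 states the problem. Section 3 solves a benchmark problem whose horizon may be exponentially long, and Section 4 reduces the infinite horizon to it. Section 5 gives the limits of the result, Section 6 reviews earlier work, and Section 7 concludes. All proofs are in the supplementary material that follows the references.

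## 2 Background

### 2.1 Markov Decision Process

An MDP $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,r,s_0)$ has $n$ states, finitely many actions, rational transition probabilities $\mathcal P(s,a,s')$ and integer rewards $r(s,a,s')$. Rational rewards reduce to this case by scaling. All numbers are written in binary. Let $R=\max(1,\max|r|)$.

A policy may use memory and randomization. We write $\mathbb P^\pi_s$ for the law of the process under policy $\pi$ from state $s$, and omit $s$ when $s=s_0$.

### 2.2 Wealth of Histories

Fix a rational $\gamma\in(0,1]$. A history with rewards $r_0,r_1,\dots$ has wealth
$$W=\liminf_{t\to\infty}W_t\in[-\infty,+\infty],\qquad W_t=\sum_{i<t}\gamma^i r_i .$$
The lower limit is a limit if $\gamma<1$, if all rewards have the same sign, or if the process reaches an absorbing state with zero reward. When $\gamma<1$ we put $\Delta=R/(1-\gamma)$, so that $|W|\le\Delta$. A finite horizon $T$ is modelled with $T+1$ copies of the state space.

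### 2.3 Quantile Criterion

For $\tau\in(0,1)$, the lower and upper quantiles of $\pi$ are
$$\underline q^\pi_\tau=\inf\{w\in\mathbb R:\mathbb P^\pi(W\le w)\ge\tau\},\qquad \overline q^\pi_\tau=\sup\{w\in\mathbb R:\mathbb P^\pi(W\ge w)\ge1-\tau\}.$$
Their suprema over all policies satisfy $\underline q^*_\tau\le\overline q^*_\tau$. For $\delta\in(0,1)$, set
$$m=\min(\tau,1-\tau),\qquad \tau'=\tau+\delta m .$$

**Definition 1.** A pair $(w,\pi)$ is *$(\varepsilon,\delta)$-optimal* if $w\ge\overline q^*_\tau-\varepsilon$ and $\mathbb P^\pi(W\ge w)>1-\tau'$.

One such pair serves both criteria, because
$$\overline q^\pi_{\tau'}\ \ge\ \underline q^\pi_{\tau'}\ \ge\ w\ \ge\ \overline q^*_\tau-\varepsilon\ \ge\ \underline q^*_\tau-\varepsilon .$$

**Example 1.** Take $\tau=0.001$, $\delta=0.01$ and $\varepsilon=0$. Any wealth that some policy secures with probability $99.9\%$ is secured by $\pi$ with probability above $99.899\%$.

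An instance consists of $\mathcal M$, the rationals $\gamma,\tau,\delta$, and one more number:

- if $\gamma<1$, a rational $\varepsilon\in(0,\Delta]$;
- if $\gamma=1$, an integer $\Lambda\ge|\overline q^*_\tau|$. In this case we set $\varepsilon=0$.

We denote the total bit length of the instance by $N$.

## 3 Solving Algorithm

We think of the agent as starting with a *credit* $x$ and succeeding if $x+W\ge0$. After a reward $r$, the equivalent credit is $(x+r)/\gamma$. A *configuration* is a pair $(s,x)$.

A *certificate* $(s,b,u)$ comes with a policy $\pi$ such that $\mathbb P^\pi_s(b+W\ge0)\ge u$. The algorithm maintains a growing table of certificates. The table defines
$$U(s,x)=\max\big(\{0\}\cup\{u:(s,b,u)\text{ is in the table and }b\le x\}\big),$$
a nondecreasing step function of $x$. We compare $U$ with the following benchmark.

**Definition 2.** A *frame* consists of a horizon $H$, a power of two $M$, and thresholds $c(s)\in\{1-M,\dots,M\}\cup\{+\infty\}$, together with a certificate $(s,c(s),1)$ for each finite threshold. Its *goal* is $Z=\{(s,x):x\ge c(s)\}$.

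For real $x\le M$, start in state $s$ with $x_0=x$ and let $x_{t+1}=\min\{M,(x_t+r_t)/\gamma\}$. The *value* $V(s,x)$ is the maximal probability that, for some $t\le H$, we have $(s_t,x_t)\in Z$ and $x_0,\dots,x_t>-M$.

Raising $x_0$ lowers no $x_t$, so $V(s,\cdot)$ is nondecreasing. It vanishes for $x\le-M$. We use the frame supplied by Proposition 2 in Section 4. Its numbers $H$ and $M$ have polynomial bit length, so the benchmark is too large to unfold.

### 3.1 Binary Search

A *cell* of width $\ell$ is a set $\{s\}\times(b-\ell,b]$ with $b$ a multiple of $\ell$. Its *top* is $(s,b)$. The algorithm bisects many cells at once, and retires a cell as soon as $U$ is nearly constant around it.

**Parameters.** For an integer $d\ge1$, put $\beta=\delta/(8d)$ and define the number of rounds $K$ as follows:

- if $\gamma=1$, then $K=1+\log_2M$;
- if $\gamma<1$, then $K$ is the least positive integer with $(d+3)M/2^{K-1}\le\varepsilon/2$.

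Choose the least $d$ such that
$$K\le d\qquad\text{and}\qquad 2(H+1)\frac{2^d}{d!}\le\frac{\beta m}{2}.\tag{1}$$
Both $d$ and $K$ are polynomial in $N$.

If $\gamma<1$, we now multiply $r$, $\varepsilon$, $c$ and $M$ by the least power $2^j$, $j\ge0$, that makes $M/2^{K-1}\ge1/(1-\gamma)$. This only changes the unit of wealth, and we undo it on output. All widths $M/2^{k-1}$ with $k\le K$ are then integers.

Errors in probability are measured by
$$\varphi(u)=\min\{1,\ u+\beta(m+\min(u,1-u))\},\qquad u\in[0,1].$$
This function and its iterates $\varphi^i$ are concave, nondecreasing, and at least the identity.

**The subroutine.** Consider a round of width $\ell$, and write $L=(d+2)(\ell-1)$. Let $\Omega\subseteq\mathcal S\times(-M,M]$ be the union of the *active* cells. Section 3.2 constructs a procedure $solve$ with the following guarantee.

**Proposition 1.** *Suppose that $U=1$ on $Z$, and that $V\le\psi\circ U$ outside $\Omega$ for a concave nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(1)=1$. For the top $(s,b)$ of an active cell, $solve(\Omega,U,s,b)$ returns a certificate $(s,b+L,u)$, where $u$ is a multiple of $\beta m/2$ and*
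$$V(s,b)\le\psi(\varphi(u)).$$
*Its running time is polynomial in $N$, the number of active cells and the encoding length of $U$.*

> **Algorithm 1: Simultaneous binary search**
>
> 1. Put the certificates of the frame in the table. Activate the cells $\{s\}\times(-M,0]$ and $\{s\}\times(0,M]$ for all $s$.
> 2. For $k=1,\dots,K$, with $\ell=M/2^{k-1}$:
>    - (a) Call $solve$ on the top of each active cell. Then add all the returned certificates to the table.
>    - (b) If $k<K$, retire each active cell whose top $(s,b)$ satisfies $U(s,b+L)\le\varphi(U(s,b-\ell))$. Replace every other active cell by its two halves.
> 3. Among the certificates $(s_0,b,u)$ with $u>1-\tau'$, take one with least $b$. Return $w=-b$ and its policy.

Two lemmas control the size and the accuracy of the search.

**Lemma 1.** *In each round, each state has at most $\min\{2^K,\ O(d\beta^{-1}\log(1/m))\}$ active cells.*

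**Lemma 2.** *After round $K$, we have $V(s,x)\le\varphi^{2K}(U(s,x+\varepsilon/2))$ for every $s$ and every $x\le M$, where $x$ is an integer if $\gamma=1$.*

Together with Proposition 2, they give our main result.

**Theorem 1.** *Algorithm 1 is deterministic and returns an $(\varepsilon,\delta)$-optimal pair, with $\varepsilon=0$ when $\gamma=1$. Its running time is*

1. *polynomial in $N$ and $1/\delta$, for every $\gamma\in(0,1]$;*
2. *also polynomial in $N$ and $\Delta/\varepsilon$, when $\gamma<1$.*

*The size of the policy, its memory in bits, and the time to compute its sampling probabilities at each step obey the same bounds.*

### 3.2 Linear Programming

The exact linear program for occupation measures has one conservation equation per configuration. We keep only $d$ moments of these equations in each cell. In this subsection, the configurations that index variables and sums have integer credit.

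Let $z=(s,x)$ lie in an active cell with top $(s,b)$. The *successor* of $z$ along a transition $(s,a,s')$ with reward $r$ is $z'=(s',x')$, where
$$x'=\min\{M,\ x-b+\lceil(b+r)/\gamma\rceil\}.$$
We have $x-b+(b+r)/\gamma=(x+r)/\gamma+(b-x)(1/\gamma-1)$ with $0\le b-x\le\ell-1$. The ceiling adds nothing if $\gamma=1$. Otherwise it adds less than $1$, and $1\le(\ell-1)(1/\gamma-1)$ by our choice of unit. Hence
$$\min\Big\{M,\frac{x+r}{\gamma}\Big\}\ \le\ x'\ \le\ \frac{x+r}{\gamma}+2(\ell-1)\Big(\frac1\gamma-1\Big).\tag{2}$$

Let $z_0$ be the top on which $solve$ is called. The variables are $y(z,a)\ge0$ for $z\in\Omega$ and $a\in\mathcal A\cup\{\mathrm{stop}\}$. Write $Q(z,a,z')$ for the probability that action $a$ leads from $z$ to the successor $z'$, and set
$$\mathrm{out}(z)=\sum_{a\in\mathcal A\cup\{\mathrm{stop}\}}y(z,a),\qquad \mathrm{in}(z')=\mathbf 1_{z_0}(z')+\sum_{z\in\Omega,\ a\in\mathcal A}y(z,a)Q(z,a,z').$$
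The program is
$$\begin{aligned}\text{maximize}\quad&\sum_{z\in\Omega}y(z,\mathrm{stop})U(z)+\sum_{z\notin\Omega}\mathrm{in}(z)U(z)\\ \text{subject to}\quad&\sum_{z\in\Omega}\mathrm{out}(z)\le H+1,\\ &\sum_{(s,x)\in C}x^i\,(\mathrm{in}-\mathrm{out})(s,x)=0\qquad(C\text{ an active cell},\ 0\le i<d).\end{aligned}\tag{3}$$
Stopping at once is feasible. The constraints with $i=0$ force the stopping mass and the mass leaving $\Omega$ to sum to $1$. So the optimum $J$ lies in $[0,1]$.

**Lemma 3.** *Under the hypotheses of Proposition 1, $V(z_0)\le\psi(J)$.*

A solution of (3) need not be the occupation measure of any policy. After smoothing, however, it almost is. Let $\kappa$ be the law of a sum of $d$ independent uniform variables on $\{0,\dots,\ell-1\}$.

**Lemma 4.** *If $\nu:\mathbb Z\to\mathbb R$ is supported on $\ell$ consecutive integers and $\sum_x x^i\nu(x)=0$ for $0\le i<d$, then $\|\nu*\kappa\|_1\le\frac{2^d}{d!}\|\nu\|_1$.*

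The factor $d!$ is what allows a polynomial $d$ to absorb an exponential horizon in (1). The following policy realizes the smoothed solution. To *hand over at $z$* means to follow from then on the policy of a certificate attaining $U(z)$, in the table passed to $solve$. If there is no such certificate, the agent plays a fixed action forever.

> **Algorithm 2: The policy of a solution $y$ with $z_0=(s,b)$**
>
> Draw $j$ from $\kappa$ and set the *virtual credit* $v\leftarrow b+j$. Then repeat the following, with $s$ the current state.
>
> 1. Draw $(x,a)$ with probability proportional to $y((s,x),a)\,\kappa(v-x)$. If all weights vanish, play a fixed action forever.
> 2. If $a=\mathrm{stop}$, hand over at $(s,x)$.
> 3. Otherwise play $a$, and let $(s',x')$ be the resulting successor of $(s,x)$.
> 4. If $(s',x')\notin\Omega$, hand over at $(s',x')$. Otherwise set $v\leftarrow x'+(v-x)$.

**Lemma 5.** *If $y$ is optimal for (3), this policy satisfies $\mathbb P_s(b+L+W\ge0)\ge J-\beta m/2$.*

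The procedure $solve$ computes an optimal $y$ with polynomial support. It returns this policy with the certificate $(s,b+L,u)$, where $u$ is the largest multiple of $\beta m/2$ not exceeding $\max(0,J-\beta m/2)$.

## 4 Infinite Horizon

It remains to show that a benchmark of exponential size captures the optimal quantile.

**Proposition 2.** *Let $x^*=\varepsilon/2-\overline q^*_\tau$. In time polynomial in $N$, one can compute a frame such that $x^*\le M$ and*
$$V(s_0,x^*)\ge1-\tau-\delta m/8 .$$
*Its certificates have stationary policies. If $\gamma<1$, then $M<4\Delta$. If $\gamma=1$, then $x^*$ is an integer.*

For $\gamma<1$ this is a truncation argument. For $\gamma=1$, the wealth can diverge or oscillate forever, and good policies can be slow.

**Example 2.** An agent may repeat a fair bet with rewards $\pm1$ or stop. She can reach any target with probability $1$, but for a positive target the expected time needed is infinite.

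The proof identifies the states where such fair bets are available, and shows that exponentially many bets almost always suffice. Away from these states and from classes of positive mean reward, the wealth corrected by a potential either stays constant or drifts down.

## 5 Hardness Results

Two features of Theorem 1 cannot be removed. Part (i) below is a direct consequence of a theorem of Haase and Kiefer [2015]. Part (ii) uses the classical encoding of truth assignments by residues modulo primes.

**Proposition 3.**

- *(i) Unless P = PSPACE, no algorithm computes $(\varepsilon,\delta)$-optimal pairs in time polynomial in $N$ alone. This holds for $\gamma=1$ and for $\gamma=1/2$.*
- *(ii) Unless P = NP, the first bound of Theorem 1 does not extend to the wealth $W_T$ at a finite horizon $T$ written in binary.*

## 6 Related Work

The binary search over targets comes from Gilbert et al. [2016]. Their framework also allows ordinal wealth, which we do not treat.

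Li, Zhong and Brandeau [2022] and Hau et al. [2024] run dynamic programming over risk levels. Hau et al. bound the optimum using a grid of levels, with one stage per time step. McMahan [2025] gives polynomial-time bicriteria approximations for chance constraints over an explicit finite horizon. In that setting such rounding methods are already polynomial, and our gain lies in the infinite horizon.

For discounted sums, the closest results are those of Brázdil et al. [2013b] and of Randour, Raskin and Sankur [2017]. Both truncate and round an unfolding, and the credit viewpoint appears in the first. They keep the level exact, but their time is pseudo-polynomial in the discount factor and the precision. Bertrand et al. [2026] approximate, for Markov chains, the probability that a discounted sum exceeds an exact threshold. That guarantee is incomparable with ours.

For undiscounted nonnegative rewards, Ummels and Baier [2013] compute quantiles in exponential time. For rewards of both signs, Baier et al. [2018] solve the qualitative problems, and Piribauer and Baier [2024] prove that the exact quantitative problem is Positivity-hard. Brázdil et al. [2013a] approximate the related termination value of one-counter MDPs in exponential time. Our proof of Proposition 2 adapts their martingale method and the classification of end components by Baier et al.

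Our other tools also have precedents. Polynomial value functions in the linear program of an MDP go back to Schweitzer and Seidmann [1985]. Moment relaxations of occupation measures are used by Lasserre et al. [2008]. Smoothing as a way to compare control problems is in the spirit of Krylov [2000]. Storing a monotone function at geometrically spaced values is the idea behind the approximation sets of Halman et al. [2009]. Our additions are the rounding of a moment solution to a policy with factorially small loss, and the adaptive bisection that makes the dependence on the wealth precision polylogarithmic.

## 7 Conclusion

With a small relative tolerance on the tail probability, quantiles of infinite-horizon MDPs can be optimized in polynomial time, whatever the signs of the rewards and the discount factor. We leave open whether the policy can be made deterministic and wealth-Markovian within the same bounds, and whether $\varepsilon=0$ is achievable when $\gamma<1$.

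## Supplementary Material

We prove the lemmas, then the propositions, then the theorem. Lemma 2 uses Proposition 1, which rests only on Lemmas 3–5.

### Proof of Lemma 1

Round $k$ has at most $2^k$ cells per state, which gives the first bound.

For the second bound, fix a state $s$ and consider its cells that are split in one round. Sort their tops $b$ by the residue of $b/\ell$ modulo $d+3$. Let $b_1<b_2<\cdots$ be one class, and put $u_i=U(s,b_i-\ell)$. Since $b_{i+1}-\ell\ge b_i+L$ and the cell was not retired,
$$u_{i+1}\ge U(s,b_i+L)>\varphi(u_i).$$
In particular $\varphi(u_i)<1$, so the outer minimum in $\varphi$ is inactive. Therefore:

- if $u_i\le1/2$, then $m+u_{i+1}>(1+\beta)(m+u_i)$;
- if $u_i>1/2$, then $m+1-u_{i+1}<(1-\beta)(m+1-u_i)$.

The sequence $(u_i)$ increases, and $m+\min(u_i,1-u_i)\in[m,1]$. So each case occurs $O(\beta^{-1}\log(1/m))$ times. There are $d+3$ classes, and each split produces two cells. ∎

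### Proof of Lemma 2

We show by induction that, at the start of round $k$,
$$V\le\varphi^{2k-2}\circ U\quad\text{outside }\Omega.\tag{4}$$
For $k=1$ this holds because $V=0$ for $x\le-M$.

Assume (4), and let $(s,x)$ lie in an active cell with top $(s,b)$. Proposition 1 with $\psi=\varphi^{2k-2}$ shows that, after step (a),
$$V(s,x)\le V(s,b)\le\varphi^{2k-1}(U(s,b+L)).\tag{5}$$
If the cell is retired, the right side is at most $\varphi^{2k}(U(s,b-\ell))\le\varphi^{2k}(U(s,x))$. Configurations already outside $\Omega$ keep their bound, because $U$ only grows and $\varphi(u)\ge u$. This proves (4) for $k+1$.

In round $K$, use (4) outside $\Omega$ and (5) inside it. If $\gamma<1$, then $b+L\le x+(d+3)\ell\le x+\varepsilon/2$. If $\gamma=1$, then $\ell=1$ and $L=0$, and $b=x$ for integer $x$. ∎

### Proof of Lemma 3

Run a policy attaining $V(z_0)$, viewed as a function of the state-action history. Let $x_t$ be the credit of Definition 2. Along the same history, let $\tilde z_t=(s_t,\tilde x_t)$ be obtained from $z_0$ by taking successors.

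Let $\theta$ be the first time $t$ at which $\tilde z_t\notin\Omega$, or $\tilde z_t\in Z$, or $t=H$. By (2), $\tilde x_t\ge x_t$ for $t\le\theta$. In particular, $(s_t,x_t)\notin Z$ for $t<\theta$.

Given the history up to $\theta$, the probability of success in the benchmark is at most $\psi(U(\tilde z_\theta))$. There are three cases:

- If $\tilde z_\theta\notin\Omega$, it is at most $V(s_\theta,x_\theta)\le V(\tilde z_\theta)\le\psi(U(\tilde z_\theta))$.
- If $\tilde z_\theta\in Z$, then $\psi(U(\tilde z_\theta))=1$.
- Otherwise $\theta=H$, and the probability is $0$.

By Jensen's inequality, $V(z_0)\le\psi(\mathbb E\,U(\tilde z_\theta))$.

For $z\in\Omega$ and $a\in\mathcal A$, let $y(z,a)$ be the expected number of times $t<\theta$ with $(\tilde z_t,a_t)=(z,a)$. Let $y(z,\mathrm{stop})=\mathbb P(\tilde z_\theta=z)$. Then $\mathrm{in}=\mathrm{out}$ pointwise on $\Omega$, and the total mass is at most $H+1$. So $y$ is feasible for (3), and its objective value is $\mathbb E\,U(\tilde z_\theta)\le J$. ∎

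### Proof of Lemma 4

The hypothesis is invariant under translation, so assume that the support lies in $\{0,\dots,\ell-1\}$. Identify sequences with their generating polynomials. The norm $\|\cdot\|_1$ is then submultiplicative.

The polynomial $g(t)=\sum_j\nu(j)t^j$ and its first $d-1$ derivatives vanish at $1$. Define the linear operator $Df=(f(t)-f(1))/(t-1)$. Then $g=(t-1)^dD^dg$.

Since $Dt^j=1+t+\dots+t^{j-1}$, the polynomial $D^dt^j$ has nonnegative coefficients. Their sum is its value at $1$. This value is the $d$-th Taylor coefficient of $t^j$ at $1$, namely $\binom jd\le\ell^d/d!$. Hence $\|D^dg\|_1\le\|\nu\|_1\,\ell^d/d!$.

The generating polynomial of $\kappa$ is $\ell^{-d}\big((t^\ell-1)/(t-1)\big)^d$. So that of $\nu*\kappa$ is $\ell^{-d}(t^\ell-1)^dD^dg$, and its norm is at most $2^d\|\nu\|_1/d!$. ∎

### Proof of Lemma 5

*Every hand-over is valid.* Let $X_t=(b+L+W_t)/\gamma^t$ be the true credit. We claim that $X_t\ge v+2(\ell-1)$ at the start of each iteration. Initially this follows from $v\le b+d(\ell-1)$.

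Suppose it holds and $(x,a)$ is drawn. Then $j=v-x\ge0$, because $\kappa(j)>0$. After an action with reward $r$, the upper bound in (2) gives
$$X_{t+1}\ \ge\ \frac{x+r}{\gamma}+\frac{j+2(\ell-1)}{\gamma}\ \ge\ x'+j+2(\ell-1).$$
This proves the claim. It also shows that, at a hand-over at $z$, the true credit is at least the credit of $z$.

If $W'$ is the wealth of the continuation from time $t$, then $b+L+W=\gamma^t(X_t+W')$. So after a hand-over at $z$, the conditional probability of success is at least $U(z)$.

*The expected value at hand-over is close to $J$.* Until a hand-over, the pairs $(s,v)$ form a Markov chain. Let $f(s,v)\in[0,1]$ be the expectation, from $(s,v)$, of $U(z)$ at the hand-over, counting $0$ if none occurs. By the first part, the probability of success is at least $\langle\mathbf 1_{z_0}*\kappa,f\rangle$, where convolution acts on the credit.

The weights in step 1 sum to $(\mathrm{out}*\kappa)(s,v)$. Conditioning on one iteration gives
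$$\begin{aligned}(\mathrm{out}*\kappa)(s,v)\,f(s,v)=\sum_{z=(s,x)\in\Omega}\kappa(v-x)\Big[\,&y(z,\mathrm{stop})U(z)+\sum_{a\in\mathcal A}\sum_{z'\notin\Omega}y(z,a)Q(z,a,z')U(z')\\ &+\sum_{a\in\mathcal A}\ \sum_{z'=(s',x')\in\Omega}y(z,a)Q(z,a,z')f(s',x'+v-x)\Big].\end{aligned}$$
This also holds when all weights vanish. Summing over $(s,v)$ yields
$$\langle\mathrm{out}*\kappa,f\rangle=J+\langle(\mathrm{in}|_\Omega-\mathbf 1_{z_0})*\kappa,f\rangle .$$
With $\nu=\mathrm{in}|_\Omega-\mathrm{out}$, we obtain
$$\langle\mathbf 1_{z_0}*\kappa,f\rangle=J+\langle\nu*\kappa,f\rangle\ \ge\ J-\|\nu*\kappa\|_1 .$$

By the constraints of (3), $\mathrm{in}|_\Omega$ and $\mathrm{out}$ have the same total mass, which is at most $H+1$. So $\|\nu\|_1\le2(H+1)$. Apply Lemma 4 to the restriction of $\nu$ to each active cell and add the bounds. With (1), this gives $\|\nu*\kappa\|_1\le\beta m/2$. ∎

### Proof of Proposition 1

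The certificate is valid by Lemma 5. The choice of $u$ gives $J\le\min(1,u+\beta m)\le\varphi(u)$. Lemma 3 then gives $V(s,b)\le\psi(\varphi(u))$.

It remains to solve (3), which may have exponentially many variables. We use the following form of the ellipsoid method [Grötschel et al., 1988, Theorem 6.4.9 and Lemma 6.5.15]. Consider a feasible linear program with finite optimum and polynomially many variables. Suppose its constraints have polynomial bit length and a polynomial-time separation algorithm. Then one can compute in polynomial time an optimal solution of its dual with polynomial support.

We apply this to the dual of (3). Its variables are a number $\lambda\ge0$ and the coefficients of one polynomial of degree less than $d$ per active cell. Let $F$ equal that polynomial on each active cell, and let $F=U$ outside $\Omega$. The dual minimizes $F(z_0)+(H+1)\lambda$ subject to
$$F(z)+\lambda\ge U(z),\qquad F(z)+\lambda\ge\sum_{z'}Q(z,a,z')F(z')\qquad(z\in\Omega,\ a\in\mathcal A).$$
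It has a finite optimum because (3) does. Each constraint has polynomial bit length.

For separation, fix a cell and an action or stop. On this cell, each successor credit has the form $\min(M,x+\text{constant})$. Cut the cell at the steps of $U$, and wherever a successor meets $M$, a cell boundary or a step of $U$. This gives polynomially many intervals.

On each interval, the constraints say that one rational polynomial of degree less than $d$ is nonnegative at all integers. If this polynomial is not zero, locate its real roots to within $1/2$, which takes polynomial time by Sturm sequences. Its sign is constant between consecutive roots. So it suffices to test the first and last integers of the interval, and its integers within distance $2$ of a located root. ∎

### Proof of Proposition 2

**The case $\gamma<1$.** Let $c(s)=\lceil\Delta\rceil$ for all $s$. Any policy certifies $(s,c(s),1)$. Let $M$ be the least power of two with $M\ge2\Delta$, and let $H=\lceil12\Delta/(\varepsilon(1-\gamma))\rceil$. Since $\Delta>1$ and $|\overline q^*_\tau|\le\Delta$, both $c(s)$ and $x^*$ are at most $2\Delta\le M$.

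Some policy achieves $W\ge\overline q^*_\tau-\varepsilon/4$ with probability at least $1-\tau$. On this event, the bound $|W-W_t|\le\gamma^t\Delta$ gives
$$(x^*+W_t)/\gamma^t\ \ge\ \varepsilon\gamma^{-t}/4-\Delta\ >\ -M .$$
Since $\gamma^{-H}\ge H(1-\gamma)\ge12\Delta/\varepsilon$, the left side is at least $2\Delta$ at $t=H$. The cap at $M$ has no effect before the goal is reached. So $V(s_0,x^*)\ge1-\tau$.

**The case $\gamma=1$.** Now $W$ is an integer or infinite. So the finite supremum $w=\overline q^*_\tau$ is an integer, and some policy achieves $W\ge w$ with probability at least $1-\tau$. Let $\bar r(s,a)$ be the mean reward of the pair $(s,a)$.

*Step 1: positive states.* A *circulation* is a vector $\xi\ge0$ on $\mathcal S\times\mathcal A$ such that
$$\sum_a\xi(s',a)=\sum_{s,a}\xi(s,a)\mathcal P(s,a,s')\qquad\text{for all }s'.$$
If actions are played in proportion to $\xi$, the state marginal of $\xi$ is invariant. Its support is therefore a union of recurrent classes.

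Start with $S_+=\emptyset$. By linear programming, look for a circulation that vanishes on $S_+\times\mathcal A$ and has $\sum\xi\bar r>0$. If there is one, one of its classes has positive mean reward. From each state of that class, the proportional policy gives $W=+\infty$ almost surely. Add these states to $S_+$ and repeat. There are at most $n$ additions.

*Step 2: a potential.* When no such circulation is left, Farkas' lemma gives $h:\mathcal S\to\mathbb Q$ with
$$\bar r(s,a)+\sum_{s'}\mathcal P(s,a,s')h(s')-h(s)\le0\qquad(s\notin S_+,\ a\in\mathcal A).\tag{6}$$
The left side is the *drift* of $(s,a)$. For each inequality, compute a solution of (6) that makes it strict if this is possible. Take for $h$ the average of these solutions. Call a pair *tight* if its drift under $h$ is zero.

Write (6) as $\mathbf Ah\le-\bar r$. A tight row $i$ is an equality on the whole feasible set. By duality, there is $\xi'\ge0$ with $\xi'\mathbf A=-\mathbf A_i$ and $\xi'\bar r=-\bar r_i$. Then $\xi=\xi'+e_i$ is a circulation with $\xi_i>0$ and total drift zero, so it uses only tight pairs. Hence every tight pair belongs to a closed, strongly connected set of tight pairs.

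Put $Y_t=W_t+h(s_t)-h(s_0)$. Until $S_+$ is visited, $Y$ is a supermartingale under every policy, and its increments take finitely many values. Call a pair $(s,a)$ with $s\notin S_+$ *flat* if its increment is almost surely zero.

*Step 3: safe states.* Call $s\notin S_+$ *safe* if it lies in a set $E\subseteq\{s'\notin S_+:h(s')\le h(s)\}$ in which every state has a flat action whose next state is always in $E$. The largest set with the latter property is found by repeatedly deleting states. From a safe state $s$, these actions keep $W_t=h(s)-h(s_t)\ge0$, so they certify $(s,0,1)$.

Say that a history *wins at time $t$* if $s_t\in S_+$, or if $s_t$ is safe and $W_t\ge w$. We claim that, under any policy, almost every history with $W\ge w$ wins at some time.

Consider such histories that avoid $S_+$. On them $Y$ is bounded below. A supermartingale with bounded increments converges almost surely where it is bounded below, as one sees by stopping it below $-j$ for each integer $j$. So $Y$ is eventually constant.

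Almost surely, every possible transition of a pair that is used infinitely often occurs infinitely often. These pairs are therefore flat, and the set $E$ of states visited infinitely often is closed under them. A state of $E$ maximizing $h$ is safe, and $W_t=W\ge w$ at its late visits. This proves the claim. Hence some policy wins with probability at least $1-\tau$.

*Step 4: constants.* Let $p_{\min}$ be the least positive transition probability. Compute an integer $B$ of polynomial bit length such that:

- $B\ge\max\{32,\ 40/(\delta m),\ \Lambda,\ R,\ 2\max|h|,\ n(|\mathcal A|/p_{\min})^n\}$;
- every increment of $Y$ has absolute value at most $B$;
- every nonzero drift in (6) is at most $-1/B$;
- every non-flat pair outside $S_+$ has mean squared increment at least $1/B$.

We will use the following fact several times.

(∗) Consider a stationary rule on at most $n$ states that is deterministic, or uniform over a set of actions at each state. Suppose that from every state it can reach an exit, meaning a designated state or the execution of a designated pair. Then the expected time to exit is at most $B$.

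Indeed, each block of $n$ steps exits with probability at least $(p_{\min}/|\mathcal A|)^n$.

Let $\rho(s)$ be the maximal probability of reaching, from $s$, a state that is safe or in $S_+$. Call $s\notin S_+$ a *gambling* state if it has a tight action that is not flat. Let $S_1$ consist of $S_+$ and the gambling states.

*Step 5: late wins are rare.* Call a win *late* if it occurs before any visit to $S_1$ and after $j\ge B^6$ non-flat steps. At a late win, $Y_t\ge-2B$, and each of these $j$ steps had drift at most $-1/B$.

Number the non-flat steps taken before $S_1$ is visited, and subtract the drift from each increment. Pad this sequence with zeros if it is finite. Its partial sums form a martingale with increments bounded by $2B$. A late win after $j$ non-flat steps requires the $j$-th partial sum to be at least $j/B-2B\ge j/(2B)$. By Azuma's inequality, under any policy,
$$\mathbb P(\text{late win})\le\sum_{j\ge B^6}e^{-j/(32B^4)}\le64B^4e^{-B^2/32}\le1/B,$$
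where the last step uses $B\ge32$.

*Step 6: an auxiliary problem.* Let play end in one of three ways:

- at the first visit to a state $s\in S_1$, with payoff $\rho(s)$;
- at an earlier win after fewer than $B^6$ non-flat steps, with payoff $1$;
- when the agent chooses to quit, with payoff $0$.

Endless play has payoff $0$. From a state $s$, no policy goes on to win with probability above $\rho(s)$. By Steps 3 and 5, the optimal expected payoff is therefore at least $1-\tau-1/B$.

This is a finite MDP. Its state is $(s,j,Y)$ while the number $j$ of non-flat steps is below $B^6$, and just $s$ afterwards. A finite MDP with nonnegative terminal payoffs has an optimal deterministic stationary policy [Puterman, 1994, Chapter 7]. Take one, and make it quit wherever it cannot reach the end of play. This does not change its payoff.

Between non-flat steps, $(j,Y)$ is constant, so (∗) applies to each such stretch. It also applies to the final phase, where the state is just $s$. The expected duration is thus at most $(B^6+1)B\le B^8$. So play ends within $B^9$ steps except with probability $1/B$, and then $|W_t|\le B^{10}$.

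*Step 7: turning the payoff into a win.* If play ends in $S_+$ or at a win, nothing more is needed. Suppose it ends at a gambling state $s$ with $|W_t|\le B^{10}$. By Step 2, $s$ lies in a closed, strongly connected set of tight pairs that contains a non-flat pair. Play uniformly among these pairs until $Y$ has gained at least $B^{11}$ or lost at least $B^{13}$.

During this phase $Y$ is a martingale. Optional stopping for its square bounds the expected number of non-flat steps by $B(B^{13}+B)^2\le B^{28}$. By (∗), the expected duration is at most $B^{29}$. So the phase exceeds $B^{30}$ steps with probability at most $1/B$. Optional stopping for $Y$ bounds the probability of the loss by $(B^{11}+B)/B^{13}\le1/B$.

After the gain, the wealth is at least $B^{11}-B^{10}-B\ge B^{10}$. The current state $s'$ has $\rho(s')\ge\rho(s)$, because $s$ can be reached from $s'$ almost surely. Now follow a deterministic stationary policy attaining $\rho$. Apply (∗), taking as exits the safe states, $S_+$, and the states from which this policy can reach neither. It follows that a safe state or $S_+$ is reached within $B^2$ steps with probability at least $\rho(s)-1/B$. The wealth is then at least $B^{10}-B^3\ge w$, so this is a win.

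Combining Steps 6 and 7, some policy wins within $B^9+B^{30}+B^2\le B^{31}$ steps with probability at least
$$1-\tau-5/B\ \ge\ 1-\tau-\delta m/8 .$$

*Step 8: the frame.* Let $H=B^{31}$, and let $M$ be the least power of two above $\Lambda+RH$. Set $c(s)=1-M$ on $S_+$, $c(s)=0$ on safe states, and $c(s)=+\infty$ elsewhere. Steps 1 and 3 provide the certificates.

From $x^*=-w$, the credit stays strictly between $-M$ and $M$ for $H$ steps. Reaching $Z$ within $H$ steps is then the same as winning within $H$ steps, which gives the stated bound. The algorithm computes only $S_+$, $h$, the safe states and $B$. Steps 5–7 belong to the analysis. ∎

### Proof of Proposition 3

(i) Consider an acyclic MDP with nonnegative integer costs in binary. Haase and Kiefer [2015, Theorem 7] prove that it is PSPACE-hard to decide whether some policy keeps the total cost within a given budget with probability at least a given rational $\theta\in(0,1)$.

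Take rewards equal to minus the costs, and $\tau=1-\theta$. For $\gamma=1$, take $\Lambda=nR$. For $\gamma=1/2$, record the time $t\le n$ in the state, multiply the rewards at time $t$ by $2^t$, and take $\varepsilon=1/2$. In both cases $W$ is minus the total cost.

Let $D$ be a common denominator of $\theta$ and the transition probabilities, and let $\delta=D^{-n}/2$. For each $w$, the maximum of $\mathbb P^\pi(W\ge w)$ is attained by a deterministic policy, so it is a multiple of $D^{-n}$. For the returned $w$, this maximum exceeds $\theta-D^{-n}$, so it is at least $\theta$. Thus $\overline q^*_\tau-\varepsilon\le w\le\overline q^*_\tau$. Hence $\overline q^*_\tau=\lceil w\rceil$, which decides the instance.

(ii) Take a 3-CNF formula with $k$ clauses. Give its $i$-th variable the $i$-th prime $p_i$, and let $T=\prod_ip_i$. An integer $j$ encodes the assignment in which variable $i$ is true exactly when $p_i$ divides $j$. Every assignment is encoded by some $j\in\{0,\dots,T-1\}$.

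For each clause, build a deterministic cycle whose length is the product of the primes of its variables. Let $\chi=1$ at the positions that satisfy the clause, and $\chi=0$ at all other states. In $s_0$, the agent may wait, or move to position $0$ of a uniformly random cycle. With $\gamma=1$ and rewards $\chi(s')-\chi(s)$, we have $W_T=\chi(s_T)$. Leaving $s_0$ at time $t$ selects the assignment encoded by $T-1-t$.

If the formula is satisfiable, some policy has $W_T=1$ surely. Otherwise every policy has $\mathbb P(W_T=1)\le1-1/k$. With $\tau=1/(2k)$ and $\delta=1/2$ we have $\tau'<1/k$. So the returned $w$ is at least $1$ exactly when the formula is satisfiable. ∎

### Proof of Theorem 1

*Correctness.* Proposition 2 and Lemma 2 give
$$1-\tau-\delta m/8\ \le\ \varphi^{2K}\big(U(s_0,\varepsilon-\overline q^*_\tau)\big).\tag{7}$$
For $u\in[1-\tau',1-\tau]$ we have $\min(u,1-u)\le2m$, so $\varphi(u)\le u+3\beta m$. Since $K\le d$, we have $6K\beta\le3\delta/4$. By induction, the first $2K$ iterates of $1-\tau'$ stay in this interval, and
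$$\varphi^{2K}(1-\tau')\le1-\tau-\delta m/4 .$$
Comparing with (7) gives $U(s_0,\varepsilon-\overline q^*_\tau)>1-\tau'$. So the table contains a certificate $(s_0,b,u)$ with $u>1-\tau'$ and $-b\ge\overline q^*_\tau-\varepsilon$. The returned pair is therefore $(\varepsilon,\delta)$-optimal.

*Running time.* The numbers $d$, $K$, $\log H$ and $\log M$ are polynomial in $N$. By Lemma 1, each round has $O(nd^2\delta^{-1}\log(1/m))$ active cells. If $\gamma<1$, it also has at most $n2^K=O(nd\Delta/\varepsilon)$ of them, by the minimality of $K$ and because $M<4\Delta$.

Each active cell adds one certificate. Its credit is an integer of absolute value at most $(d+3)M$, and its probability is a multiple of $\beta m/2$. So bit lengths do not grow from round to round. Proposition 1 now gives both time bounds.

*The policy.* It is described by the table and the sparse solutions of (3). Its memory holds the index of the current certificate and an integer $v$ with $|v|\le(d+1)M$. Each hand-over passes to a certificate of an earlier round or of the frame, so there are at most $K$ hand-overs. Each draw in Algorithm 2 ranges over the support of a sparse solution. Its weights are computed in polynomial time from
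$$\kappa(j)=\ell^{-d}\sum_{0\le i\le j/\ell}(-1)^i\binom di\binom{j-i\ell+d-1}{d-1}\qquad(0\le j\le d(\ell-1)),$$
with $\kappa(j)=0$ for all other $j$. ∎
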